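\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\mD}{\mathcal D}
\newcommand{\mS}{\mathcal S}
\newcommand{\mT}{\mathcal T}
\newcommand{\mB}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\gap}{\mathbf{gap}}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\dist}{\mathbf{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\AvgFW}{\textsc{AvgFW}}
\newcommand{\AvgFlow}{\textsc{AvgFWFlow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Short Proofs and Sharp Rates for Frank-Wolfe\\ with Averaged Step Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averaged Frank-Wolfe method steps toward a running average of oracle outputs, in which the newest output has weight of order $1/k^p$. Chen and Sun state that for every $0<p<1$ it converges at rate $O(1/k^p)$ globally and $O(1/k^{3p/2})$ after manifold identification. We show that both statements are false in this generality, and give short proofs of corrected versions. For smooth strongly convex objectives on polytopes, the global rate holds exactly when $p\le 2/3$ and the local rate exactly when $p\le 4/7$. On general convex sets, the global rate holds exactly when $p\le 1/2$. The upper bounds come from one change of variables, which turns the method into vanilla Frank-Wolfe with a small error. If the Hessian is Lipschitz, a three-term energy restores the global rate for all $0<p<1$, and at a nondegenerate solution improves the local rate to $O(1/k^{2p})$.
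\end{abstract}

\section{Introduction}

To minimize a smooth convex function $f$ over a compact convex set $\mD\subset\R^n$, the Frank-Wolfe method \citep{fw56} calls a linear minimization oracle (LMO), which returns an \emph{atom} from the set
\[
\mS(x):=\underset{s\in\mD}{\mathrm{argmin}}\;\nabla f(x)^Ts .
\]
\citet{cs22,cs23} proposed averaging the atoms before taking a step:
\[
\begin{array}{rcl}
s_k&\in&\mS(x_k),\\
\bar s_k&=&\bar s_{k-1}+\beta_k(s_k-\bar s_{k-1}),\\
x_{k+1}&=&x_k+\gamma_k(\bar s_k-x_k),
\end{array}
\qquad \gamma_k=\frac{c}{c+k},\quad \beta_k=\gamma_k^{\,p}.
\tag{\AvgFW}
\]
Here $x_0\in\mD$, and $x_1=\bar s_0=s_0$ because $\gamma_0=\beta_0=1$. Their main result \citep[Theorems 4.1 and 4.3]{cs22} concerns smooth strongly convex $f$, any $0<p<1$, and $c\ge 3p/2+1$. It asserts that
\begin{align}
f(x_k)-f(x^*)&=O(1/k^{p}) &&\text{globally,}\tag{G}\label{G}\\
f(x_k)-f(x^*)&=O(1/k^{3p/2})&&\text{after manifold identification.}\tag{L}\label{L}
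\end{align}
Identification means that $\mS(x_k)\subseteq\mS(x^*)$ for all large $k$, and their local analysis is intended for polyhedral $\mD$.

We set out to simplify the proof of this result. No proof at the stated strength exists, because \eqref{G} and \eqref{L} both fail on a pyramid in $\R^3$ when $p>2/3$. We therefore determine the values of $p$ for which the two rates hold, and give extra hypotheses under which they hold for all $p$.

\subsection{Assumptions and contributions}

\paragraph{Assumptions.} The function $f:\R^n\to\R$ is convex and $L$-smooth, $0<p<1$, and $c>1$. Other hypotheses are stated where they are used. The method commutes with translations, so \emph{we normalize $x^*=0$ and $f(x^*)=0$}. Norms are Euclidean. Constants in $O(\cdot)$ may depend on the instance and on $c$ and $p$, but not on $k$.

\paragraph{Contributions.} For strongly convex $f$ and $c\ge3p/2+1$, the results are as follows.
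\begin{center}
\begin{tabular}{llll}
\toprule
Class of instances & \eqref{G} holds & \eqref{L} holds & Theorems\\
\midrule
All compact convex $\mD$ & iff $p\le1/2$ & only if $p\le 4/7$ & \ref{th:global}, \ref{th:counter}\\
Polytopes & iff $p\le2/3$ & iff $p\le4/7$ & \ref{th:polytope}, \ref{th:counter}\\
Lipschitz Hessian & for all $p$ & for all $p$, if $x^*$ is nondegenerate & \ref{th:gap}, \ref{th:local}\\
\bottomrule
\end{tabular}
\end{center}
We also prove two statements of \citet{cs22} for all $0<p<1$ with no added hypothesis:
\begin{itemize}
\item the global rate $O(1/t^{1-p})$ of the continuous-time flow (Theorem \ref{th:global}), and
\item the local rates of the method and the flow, when identification is read in the much stronger sense $\mS(x_k)=\mS(x^*)$ that their proofs use (Theorem \ref{th:exact}).
\end{itemize}
The original argument unrolls the averages and estimates the resulting products, series and integrals. Each upper bound here follows from one-step inequalities, and the averaging weights are never computed.

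\subsection{Related works}

\paragraph{Averaged FW.} The method, its flow and the two-phase view of convergence are due to \citet{cs22}, and the same rates are restated in \citet{cs23}. We know of no other proof of these rates and no earlier correction. The observation that averaging forgets the atoms collected before identification at rate $O(1/k^c)$ is also theirs. Our Lemma \ref{lem:face} is a version of it.

\paragraph{Inexact and open-loop FW.} The recursion behind Theorem \ref{th:global} is the usual one for Frank-Wolfe with an inexact oracle \citep{jaggi13,fg16}. Testing the oracle against a ball around $x^*$ goes back to \citet{gm86}. \citet{wkp23} use this device to obtain $O(1/k^2)$ rates for the vanilla method with open-loop steps, including on polytopes under strict complementarity. Theorem \ref{th:polytope} needs no complementarity. That this should be possible was suggested by the perceptron cycling theorem \citep{bl70}.

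\paragraph{Momentum methods.} Averaging the atoms is a form of heavy-ball momentum \citep{polyak64}. Our change of variables adapts the shifted iterate of \citet{gfj15}, and our energy follows the familiar pattern of potential plus kinetic energy. Heavy-ball methods that converge on quadratics can cycle on other smooth strongly convex functions \citep{lrp16}, and \citet{gtd23} construct such cycles in the plane using rotational symmetry. \citet{od26} finds a four-cycle for a Frank-Wolfe variant that averages gradients with constant weights. Our counterexample is of the same kind, but has averaged atoms and vanishing steps.

\section{The problem with averaging}

The average $\bar s_k$ needs about $1/\beta_k$ iterations to respond to a change of atom. In that time $x_k$ can travel a distance of order
\[
\lambda_k:=\gamma_k/\beta_k=\gamma_k^{1-p}.
\]
This lag is what separates \AvgFW{} from the vanilla method. To compensate for it, set
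\[
y_k:=x_k+\nu_k\bar s_{k-1},\qquad \nu_k:=\lambda_k-\gamma_k .
\]
Both $y_k$ and $y_{k+1}$ are within $O(\lambda_k)$ of $x_k$. The averaging step can be written as $\nu_k(\bar s_k-\bar s_{k-1})=\gamma_k(s_k-\bar s_k)$, and adding this to the update of $x_k$ gives
\begin{equation}\label{eq:shift}
y_{k+1}=(1-\gamma_k)y_k+\gamma_ks_k+\underbrace{\gamma_k\nu_k\bar s_{k-1}+(\nu_{k+1}-\nu_k)\bar s_k}_{O(\gamma_k\lambda_k)} .
\end{equation}
Thus $y_k$ takes vanilla steps toward the \emph{unaveraged} atoms, up to a small error.

Now let $\Phi:\R^n\to\R$ be convex with $\Phi(0)=0$, and let $\xi\in\partial\Phi(y_{k+1})$. The subgradient inequality at the point $(1-\gamma_k)y_k$, together with $\Phi((1-\gamma_k)y_k)\le(1-\gamma_k)\Phi(y_k)$, yields
\begin{equation}\label{eq:step}
\Phi(y_{k+1})\le(1-\gamma_k)\Phi(y_k)+\gamma_k\,\xi^Ts_k+O(\gamma_k\lambda_k\|\xi\|).
\end{equation}

The lag $\lambda_k$ grows with $p$, whereas \eqref{G} improves with $p$. The discrepancy can be traced to the proof of Lemma C.3 of \citet{cs22}, where the antiderivative of $(c+j)^{-p}$ is given the exponent $1+p$ instead of $1-p$. The accumulated error that is bounded there by $O(1/k^p)$ is in fact of order $\lambda_k$.

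\section{Convergence analysis}

\subsection{Global convergence}

Taking $\Phi=f$ in \eqref{eq:step} gives the first rate. The same argument applies to any locally absolutely continuous solution of
\[
s\in\mS(x),\qquad \dot{\bar s}=\beta(t)(s-\bar s),\qquad \dot x=\gamma(t)(\bar s-x),\tag{\AvgFlow}
\]
where $\gamma(t)=c/(c+t)$ and $\beta(t)=\gamma(t)^p$.

\begin{theorem}[Global rates]\label{th:global}
The method satisfies $f(x_k)\le O(1/k^{1-p})$, and the flow satisfies $f(x(t))\le O(1/t^{1-p})$. In particular, \eqref{G} holds for $p\le1/2$.
\end{theorem}

To do better, one must show that the lag does not sustain an oscillation. Write $\gap(x_k)=\nabla f(x_k)^T(x_k-s_k)\ge f(x_k)$, and consider the energy
\begin{equation}\label{eq:energy}
E_k:=\underbrace{\nabla f(x_k)^T(x_k-s_k)}_{G_k}+\underbrace{\nabla f(x_k)^T(\bar s_k-s_k)}_{e_k}+\lambda_k\underbrace{(\bar s_k-x_k)^T\nabla^2f(x_k)(\bar s_k-x_k)}_{K_k}.
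\end{equation}
Its three nonnegative terms are the gap, the error of $\bar s_k$ as an oracle output, and a kinetic energy. The leading effect of the next atom cancels in their sum.

\begin{theorem}[Global rate for all $p$]\label{th:gap}
If $f$ is strongly convex and $\nabla^2f$ is Lipschitz on $\mD$, then
\[
f(x_k)\le\gap(x_k)=O(1/k^p).
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:global}.

\subsection{Manifold identification}

Identification enters the analysis only through the distance $d_k:=\dist(x_k,\mS(x^*))$.

\begin{lemma}[Distance to the optimal face]\label{lem:face}
If the manifold is identified, then $d_k=O(1/k^c)$. Identification always occurs when $\mD$ is a polytope and $f$ is strongly convex.
\end{lemma}

Section 4.3 of \citet{cs22} defines identification by the inclusion $\mS(x_k)\subseteq\mS(x^*)$, but their introduction and their Appendix D use equality. Under equality, their local rates $O(1/k^{3p/2})$ and $O(\log(t)/t^c)$ follow at once, in a stronger form.

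\begin{theorem}[Local rates under equality]\label{th:exact}
If $\mS(x_k)=\mS(x^*)$ for all large $k$, then $f(x_k)\le O(1/k^c)$. If $\mS(x(t))=\mS(x^*)$ for all large $t$, then $f(x(t))\le O(1/t^c)$.
\end{theorem}

See Appendices \ref{app:acc} and \ref{app:local} for the proofs. Equality is very restrictive, since it asks all points of the optimal face to tie at every iteration. For $f(x)=x^2$ on $[-1,1]$ it means $x_k=0$. From here on, identification always means inclusion.

\subsection{Accelerated local convergence}

On a polytope, a better choice of $\Phi$ in \eqref{eq:step} lets the lag bound the distance to $x^*$ itself. This doubles the exponent of Theorem \ref{th:global}.

\begin{theorem}[Rate on polytopes]\label{th:polytope}
Let $f$ be $\mu$-strongly convex and let $\mD$ be a polytope. Then
\[
f(x_k)=O(1/k^r)\qquad\text{whenever } 0<r\le2(1-p)\text{ and }r<c .
\]
In particular, \eqref{G} holds for $p\le2/3$ and \eqref{L} holds for $p\le4/7$.
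\end{theorem}

Call $x^*$ \emph{nondegenerate} if it lies in the relative interior of $\mS(x^*)$. On the one-norm ball with $\nabla f(x^*)\neq0$, this says that the degeneracy parameter $\delta$ of \citet[Section 4.3]{cs22} is positive. At such a solution the gap controls $\|x_k-x^*\|$, which doubles the exponent of Theorem \ref{th:gap}.

\begin{theorem}[Local rate for all $p$]\label{th:local}
Let $f$ be $\mu$-strongly convex with $\nabla^2f$ Lipschitz on $\mD$, let $x^*$ be nondegenerate, and let $c\ge2p$. After manifold identification,
\[
f(x_k)=O(1/k^{2p}).
\]
\end{theorem}

Since $3p/2+1>2p$, this implies \eqref{L} for these instances. Both theorems are proved in Appendix \ref{app:local}.

\section{Counterexamples}

The exponents $1-p$ and $2(1-p)$ cannot be improved.

\begin{theorem}[Lower bounds]\label{th:counter}
Fix $0<p<1$ and $c>1$. In each case below there are a smooth strongly convex $f$, a point $x_0\in\mD$ and a constant $\kappa>0$ such that the bound holds for all large $k$, however the LMO breaks ties.
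\begin{enumerate}
\item[(i)] For a polytope $\mD\subset\R^3$ with five vertices, $f(x_k)\ge\kappa/k^{2(1-p)}$. The solution is nondegenerate and lies inside a facet, and the manifold is identified from $k=1$ on.
\item[(ii)] Given any $r>1-p$, for a compact convex set $\mD\subset\R^4$, $f(x_k)\ge\kappa/k^{r}$.
\end{enumerate}
Hence \eqref{L} fails for $p>4/7$. The rate \eqref{G} fails for $p>1/2$, and fails on a polytope for $p>2/3$.
\end{theorem}

The proof is in Appendix \ref{app:counter}. The optimal face in (i) is a square. We choose $f$ so that the atom points almost exactly left when $x_k$ is in the first quadrant, down in the second, right in the third, and up in the fourth. Because of the lag, the iterate overshoots each axis by a distance of order $\lambda_k$. Each new atom pushes it almost parallel to the axis just crossed, so the overshoot is not undone before the next crossing. The iterates circle $x^*$ forever at a radius of order $\lambda_k$.

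\section{Discussion}

Under smoothness and strong convexity alone, the worst case of \AvgFW{} is governed by the lag $\gamma_k/\beta_k$, and it deteriorates as $p\to1$. With a Lipschitz Hessian, the energy \eqref{eq:energy} dissipates and the guarantee improves as $p\to1$. The experiments of \citet{cs22} use quadratic and logistic losses, whose Hessians are Lipschitz, so they do not conflict with our counterexamples.

We have not determined whether Theorem \ref{th:local} holds at degenerate solutions. We also make no claim about the local rate of the flow when identification means inclusion.

\appendix

\section{Accumulation terms}\label{app:acc}

We use one elementary fact about sequences, a form of the lemma of \citet{chung54}.

\begin{lemma}\label{lem:seq}
Let $0<\theta\le1$ and $0<r<\theta c$. If real numbers $a_k$ satisfy $a_{k+1}\le(1-\theta\gamma_k)a_k+B\gamma_kk^{-r}$ for all large $k$, then $a_k\le O(k^{-r})$.
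\end{lemma}

\begin{proof}
There is $\epsilon>0$ with $\theta\gamma_k-r/k\ge\epsilon\gamma_k$ for large $k$. If $C\ge |B|/\epsilon$ and $a_k\le Ck^{-r}$, then $a_{k+1}\le C(1-r/k)k^{-r}\le C(k+1)^{-r}$. Take $C$ large enough to start the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:face}]
Let $b_k=\dist(\bar s_{k-1},\mS(x^*))$. The distance to a convex set is convex, so after identification
\[
b_{k+1}\le(1-\beta_k)b_k,\qquad d_{k+1}\le(1-\gamma_k)d_k+\gamma_kb_{k+1}.
\]
Once $\beta_k\ge2\gamma_k$, these give $b_{k+1}+d_{k+1}\le(1-\gamma_k)(b_k+d_k)$. Hence $d_k=O(\exp(-\sum_{j<k}\gamma_j))=O(k^{-c})$.

If $f$ is strongly convex, then $x_k\to0$ by Theorem \ref{th:global}. A vertex $s\notin\mS(x^*)$ has $\nabla f(0)^Ts>0$. So $\nabla f(x_k)^Ts>0=\nabla f(x_k)^Tx^*$ for large $k$, and $s\notin\mS(x_k)$. A polytope has finitely many vertices, so identification occurs.
\end{proof}

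\section{Global rates}\label{app:global}

In this appendix and the next, $g_k=\nabla f(x_k)$. In statements about the method, $\gamma,\beta,\lambda$ stand for $\gamma_k,\beta_k,\lambda_k$.

\begin{proof}[Proof of Theorem \ref{th:global}]
Since $g_k^Ts_k\le g_k^Tx^*=0$, smoothness gives $\nabla f(y_{k+1})^Ts_k\le O(\lambda)$. By \eqref{eq:step},
\[
f(y_{k+1})\le(1-\gamma)f(y_k)+O(\gamma\lambda).
\]
Lemma \ref{lem:seq} gives $f(y_k)\le O(\lambda)$, and $f(x_k)=f(y_k)+O(\lambda)$.

For the flow, put $\lambda=\gamma/\beta$ and $y=x+\lambda\bar s$. Then $\dot y=\gamma(s-y)+(\gamma\lambda+\dot\lambda)\bar s$. Since $\nabla f(y)^Ts\le O(\lambda)$ and $\nabla f(y)^Ty\ge f(y)$, we get $\frac{d}{dt}f(y)\le-\gamma f(y)+O(\gamma\lambda)$. Multiply by $(c+t)^c$ and integrate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
Put $v=\bar s_k-x_k$, $w=s_{k+1}-\bar s_k$, $H=\nabla^2f(x_k)$ and $\chi=v^THw$. The updates give
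\[
x_{k+1}-s_{k+1}=-w-(1-\gamma)v,\qquad \bar s_{k+1}-s_{k+1}=-(1-\beta_{k+1})w,
\]
and so $\bar s_{k+1}-x_{k+1}=(1-\gamma)v+\beta_{k+1}w$. From $g_{k+1}=g_k+\gamma Hv+O(\gamma^2)$ and $g_k^Ts_{k+1}\ge g_k^Ts_k$ we obtain
\[
-g_{k+1}^Tw\le e_k-\gamma\chi+O(\gamma^2),\qquad g_{k+1}^Tv=e_k-G_k+\gamma K_k+O(\gamma^2).
\]
Substitute these into the three terms of \eqref{eq:energy}, using $\beta_{k+1}=\beta+O(\gamma\beta)$, $\lambda_{k+1}\le\lambda$ and $\lambda\beta=\gamma\le\beta$:
\begin{align*}
G_{k+1}&\le(1-\gamma)G_k+\gamma e_k-\gamma K_k-\gamma\chi+O(\gamma\beta),\\
e_{k+1}&\le(1-\beta)e_k-\gamma\chi+O(\gamma\beta),\\
\lambda_{k+1}K_{k+1}&\le\lambda K_k+O(\gamma\lambda K_k)+2\gamma\chi+O(\gamma\beta).
\end{align*}
In the last line the Hessian changes by $O(\gamma)$. This changes $K_{k+1}$ by $O(\gamma\|v\|^2+\gamma\beta^2)$, and $\|v\|^2=O(K_k)$ by strong convexity.

Add the three lines. The terms in $\chi$ cancel. Since $\lambda\to0$, for large $k$ we have $1-\beta+\gamma\le1-\gamma$ and $\lambda-\gamma+O(\gamma\lambda)\le(1-\gamma)\lambda$. Therefore
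\[
E_{k+1}\le(1-\gamma)E_k+O(\gamma\beta),
\]
and Lemma \ref{lem:seq} gives $G_k\le E_k=O(k^{-p})$.
\end{proof}

\section{Local rates}\label{app:local}

Let $g_*=\nabla f(0)$. The linear function $g_*^Tx$ is nonnegative on $\mD$ and vanishes on $\mS(x^*)$. So after identification, Lemma \ref{lem:face} gives
\begin{equation}\label{eq:square}
f(x_k)\le g_*^Tx_k+\tfrac L2\|x_k\|^2\le O(k^{-c})+\tfrac L2\|x_k\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:exact}]
The function $s\mapsto g_k^Ts$ is constant on $\mS(x_k)=\mS(x^*)$, and this set contains $0$. Hence $f(x_k)\le g_k^Tx_k\le\|g_k\|d_k=O(k^{-c})$.

For the flow, let $b$ and $d$ be the distances from $\bar s$ and $x$ to $\mS(x^*)$. By convexity, $\dot b\le-\beta b$ and $\dot d\le\gamma(b-d)$ almost everywhere after identification. Eventually $\dot b+\dot d\le-\gamma(b+d)$, so $d=O(t^{-c})$, and we conclude in the same way.
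\end{proof}

\begin{proof}[Proof of Theorem \ref{th:polytope}]
By Lemma \ref{lem:face} and \eqref{eq:square}, it suffices to show that $\|y_k\|^2=O(k^{-r})$.

Let $F$ be the face of $\mD$ that has $0$ in its relative interior. It contains the ball of some radius $\rho>0$ about $0$ in $\mT=\mathrm{span}\,F$. Choose a linear function $\ell$ that vanishes on $F$ and is at least $1$ at all other vertices. Put $q(x)=f(x)-g_*^Tx$. Since $g_*\perp\mT$,
\begin{equation}\label{eq:test}
\nabla q(x_k)^Ts\le g_k^Ts\le g_k^Tu=\nabla q(x_k)^Tu\qquad\text{for all } s\in\mS(x_k),\ u\in F.
\end{equation}
Let $\hat y$ minimize $q$ over $y+\mT$, and set $\hat q(y)=q(\hat y)$. Then $\nabla q(\hat y)\perp\mT$. It follows that $\nabla q(\hat y)$ is a subgradient of the convex function $\hat q$ at $y$, and that
\[
\tfrac\mu2\|y-\hat y\|^2\le q(y)-\hat q(y)\le\tfrac L2\|y-\hat y\|^2 .
\]
Define $\Phi_k=\max\{q-M\lambda_k^2,\ \hat q\}$ for a large constant $M$. We claim that at $y=y_{k+1}$ this function has a subgradient $\xi$ with
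\[
\xi^Ts_k\le C\lambda\,\ell(s_k),
\]
where $C>0$ does not depend on $k$.
\begin{itemize}
\item If the first term attains the maximum, take $\xi=\nabla q(y)$. Here $\|y-\hat y\|\ge\sqrt{2M/L}\,\lambda$. Apply \eqref{eq:test} with $u=\rho(\hat y-y)/\|\hat y-y\|$, and then strong convexity:
\[
\xi^Ts_k\le(\nabla q(y)-\nabla q(\hat y))^Tu+O(\lambda)\le-\rho\mu\|y-\hat y\|+O(\lambda).
\]
The implied constant does not depend on $M$. Fix $M$ so that the right side is nonpositive, and note that $\ell(s_k)\ge0$.
\item Otherwise $\|y-\hat y\|=O(\lambda)$, and we take $\xi=\nabla q(\hat y)=\nabla q(x_k)+O(\lambda)$. Let $s$ be a vertex of $\mS(x_k)$. If $s\in F$, then $\xi^Ts=0=\ell(s)$. If not, \eqref{eq:test} with $u=0$ gives $\xi^Ts\le C\lambda\le C\lambda\ell(s)$. The inequality extends to $s_k$ by linearity.
\end{itemize}
In both cases $\|\xi\|=O(\|y_k\|+\lambda)$.

Now let $a_k=\Phi_k(y_k)-C\lambda_k\ell(y_k)$. Apply \eqref{eq:step} to $\Phi_k$, and apply $\ell$ to \eqref{eq:shift}. The terms in $\ell(s_k)$ cancel. Since $\lambda_k-\lambda_{k+1}=O(\gamma\lambda)$, what remains is
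\[
a_{k+1}\le(1-\gamma)a_k+\gamma\,O(\lambda\|y_k\|+\lambda^2).
\]
Also $a_k\ge\frac\mu2\|y_k\|^2-O(\lambda\|y_k\|+\lambda^2)\ge\frac\mu4\|y_k\|^2-O(\lambda^2)$. So for any fixed $\epsilon>0$, Young's inequality bounds the error term above by $\epsilon\gamma a_k+O(\gamma\lambda^2)$. Choose $\epsilon$ with $(1-\epsilon)c>r$. Since $\lambda^2=O(k^{-r})$, Lemma \ref{lem:seq} gives $a_k\le O(k^{-r})$, and hence $\|y_k\|^2=O(k^{-r})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:local}]
By nondegeneracy, $\mS(x^*)$ contains the ball of some radius $\rho>0$ about $0$ in its span. Let $z$ be the point of $\mS(x^*)$ nearest to $x_k$. If $z\ne0$, compare $s_k$ with the feasible point $-\rho z/\|z\|$. Since $g_k^Tx_k\ge0$ and $\nabla f(z)^Tz\ge\mu\|z\|^2$,
\[
\gap(x_k)\ge\rho\,g_k^Tz/\|z\|\ge\rho\,(\mu\|z\|-Ld_k).
\]
Theorem \ref{th:gap} and Lemma \ref{lem:face} now give $\|x_k\|\le\|z\|+d_k=O(k^{-p})$, which also holds if $z=0$. Apply \eqref{eq:square}.
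\end{proof}

\section{Counterexamples}\label{app:counter}

We identify $\R^2$ with $\mathbb C$, and write $\langle\cdot,\cdot\rangle$ for the real inner product and $\mathcal P$ for the open first quadrant. The first lemma builds the oracle, and the second shows that it keeps the rescaled iterates circling.

\begin{lemma}[A rotating oracle]\label{lem:oracle}
For each $0<\eta<1$ there are a smooth, strongly convex, $2$-homogeneous function $\phi:\mathbb C\to\R$ and a point $w$ with $|w+1|\le\eta$ and $\im w<0$ that have the following property. For $z\in i^j\mathcal P$, the unique minimizer of $\langle\nabla\phi(z),\cdot\rangle$ over the square $Q=\conv\{\pm w,\pm iw\}$ is $i^jw$.
\end{lemma}

\begin{proof}
For $0<\theta<1$ and an even integer $m\ge2$, let
\[
\phi(z)=\tfrac14\|(1+i\theta)z\|_m^2+\tfrac1m|z|^2,\qquad g=\nabla\phi(1),\qquad w=-g-ig,
\]
where $\|\cdot\|_m$ is the $\ell_m$ norm of $\R^2$. This function is strongly convex and satisfies $\phi(iz)=\phi(z)$. Away from $0$ its Hessian is continuous and $0$-homogeneous, hence bounded, so $\nabla\phi$ is Lipschitz. As $m\to\infty$ we have $g\to(1-i\theta)/2$, and so $w\to-\frac{1+\theta}2-i\frac{1-\theta}2$. Take $\theta$ close to $1$ and then $m$ large.

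Note that $\re g=2\phi(1)>0$. Write $z=it+\sigma g$ with $t$ real and $\sigma=\re z/\re g$. By symmetry $\nabla\phi(it)=t\,ig$, so $\langle\nabla\phi(z),g\rangle$ vanishes at $\sigma=0$. It increases strictly with $\sigma$, so it has the sign of $\re z$. After a quarter turn, this says that $\langle\nabla\phi(z),ig\rangle$ has the sign of $\im z$. The vertices of $Q$ are $\pm g\pm ig$, so for $z\in\mathcal P$ the minimizer is $w$. The other quadrants follow by symmetry.
\end{proof}

Let $\mB=[\frac15,1]\times[0,1]\times[\frac12,1]$. Call $(X,V)\in\mathbb C^2$ \emph{good} if, after both entries are multiplied by the same power of $i$, we have $\im X\ge0$ and the pair is within $3\eta$ of $(\rho,a+ib)$ for some $(\rho,a,b)\in\mB$.

\begin{lemma}[Trapping]\label{lem:trap}
The following holds for every sufficiently small $\eta>0$. For $k\ge N$, let $0<\beta_k\le\eta$ with $\sum\beta_k=\infty$, and let $X_k,V_k,\zeta_k\in\mathbb C$. Suppose that whenever $|X_k|\le5$ and $|V_k|\le2$,
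\[
|X_{k+1}-X_k-\beta_kV_k|\le\eta\beta_k,\qquad V_{k+1}=V_k+\beta_k(\zeta_k-V_k),\qquad|\zeta_k|\le2,
\]
and moreover $|\zeta_k+i^j|\le2\eta$ if $X_k\in i^j\mathcal P$. If $(X_N,V_N)$ is good, then $|X_k|$ is bounded below by a positive absolute constant for all $k\ge N$.
\end{lemma}

\begin{proof}
\emph{An exact quarter turn.} For $(\rho,a,b)\in\mB$, solve $X'=V$, $V'=-1-V$ from $(\rho,a+ib)$:
\[
X(\tau)=\rho+(1+a+ib)(1-e^{-\tau})-\tau,\qquad V(\tau)=(1+a+ib)e^{-\tau}-1 .
\]
The function $\re X$ is concave and has a unique positive zero $T$, where its slope is negative. Multiplying the state at time $T$ by $-i$ gives $(\rho_+,a_++ib_+)$, where
\[
\rho_+=b(1-e^{-T}),\qquad a_+=be^{-T},\qquad b_+=1-(1+a)e^{-T}\in(0,1).
\]
Since $\re(X+V)=\rho+a-\tau$, we have $T=\rho+a+b_+<3$. Therefore
\[
(1-b_+)e^{b_+}=(1+a)e^{-a}e^{-\rho}\le e^{-1/5}<\tfrac12e^{1/2},
\]
where the last step is $\log2<0.7$. The function $(1-b)e^b$ decreases on $[0,1]$, so $b_+>\frac12$. Then $T>0.7>\log2$, which gives $\frac14<\rho_+<1$ and $0<a_+<\frac12$. Thus the continuous map $(\rho,a,b)\mapsto(\rho_+,a_+,b_+)$ sends $\mB$ to a compact subset of its interior. The arcs $X([0,T])$ avoid $0$, and by compactness they do so uniformly.

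\emph{A discrete quarter turn.} All constants in this step are absolute. Start from a good state, rotated as in the definition, and measure time $\tau$ by summing the $\beta_k$. On $[0,4]$ the exact solution satisfies $|X|\le4$, $|V|\le\sqrt2$ and $\im V\ge e^{-4}/2$. While $X_k\in\mathcal P$, the recursion is Euler's scheme for the linear system above, with error $O(\eta\beta_k)$ per step. The first step may start on the real axis, and contributes an error $O(\eta)$.

By induction and the discrete Gr\"onwall inequality, the iterates stay within $O(\eta)$ of the exact solution for $\tau\le4$, up to and including the first index $n$ with $\re X_n\le0$. Indeed, for small $\eta$ this closeness keeps $|X_k|\le5$ and $|V_k|\le2$, and it makes $\im X_k$ strictly increasing, so the iterates cannot leave $\mathcal P$ in any other way.

Concavity gives $|\re X(\tau)|\ge\rho|\tau-T|/T\ge|\tau-T|/15$. Hence the index $n$ occurs at time $T+O(\eta)$, and $(-iX_n,-iV_n)$ is within $O(\eta)$ of $(\rho_+,a_++ib_+)$. The coordinate $\im(-iX_n)=-\re X_n$ lies in $[0,3\eta]$, since one step has length at most $3\eta$. For small $\eta$, the other three real coordinates form a point of $\mB$. So $(X_n,V_n)$ is good, and the argument repeats forever. Every $X_k$ is within $O(\eta)$ of a rotated exact arc, which proves the bound.
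\end{proof}

\begin{proof}[Proof of Theorem \ref{th:counter}(i)]
Fix $\eta$ as in Lemma \ref{lem:trap}, and take $\phi,w,Q$ from Lemma \ref{lem:oracle}. We add one distant vertex to $Q$. Its only role is to bring the method to a good state at a late time $N$.

\emph{The instance.} Let $\omega_k$ and $\pi_k$ be the weights of $s_0$ in $\bar s_k$ and $x_k$. They depend only on $c$ and $p$:
\[
\omega_k=\prod_{j=1}^k(1-\beta_j),\qquad \pi_1=1,\qquad \pi_{k+1}=(1-\gamma_k)\pi_k+\gamma_k\omega_k .
\]
By induction $\omega_k<\pi_k$, so $\pi_k$ decreases strictly. The weight $\omega_k$ decays faster than any power of $k$, so $\pi_k\to0$ by Lemma \ref{lem:seq}. Also $\pi_k\ge\prod_{j=1}^{k-1}(1-\gamma_j)=\Omega(k^{-c})$, so $\omega_{k-1}/\pi_k\to0$. For a large $N$, put
\[
A=w+\frac{i\lambda_N-w}{\pi_N},\qquad M=\frac{\phi(w)}{\pi_N},
\]
and note that $\pi_NA\to-w$ as $N\to\infty$. In coordinates $x=(z,t)\in\mathbb C\times\R$, let
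\[
\mD=\conv\big((Q\times\{0\})\cup\{(A,1)\}\big),\qquad f(z,t)=\phi(z)+Mt+\tfrac12t^2,\qquad x_0=(w,0).
\]
Then $x^*=0$ lies in the relative interior of the facet $\mS(x^*)=Q\times\{0\}$. Write $x_k=(z_k,t_k)$.

\emph{Step $0$.} The linear objective of the LMO at the apex $(A,1)$ is
\[
\langle\nabla\phi(w),A\rangle+M=\frac{-2\phi(w)+\phi(w)+o(1)}{\pi_N},
\]
which tends to $-\infty$ as $N\to\infty$. Its values on the base do not depend on $N$. So $s_0=(A,1)$ for large $N$.

\emph{Steps $1\le k<N$.} We show by induction that $s_k=(w,0)$. If this holds at the earlier steps, then
\[
z_k=w+\pi_k(A-w)=i\lambda_N+(\pi_k/\pi_N-1)(i\lambda_N-w).
\]
This point lies in $\mathcal P$ because $-w\in\mathcal P$. So $w$ is the unique best point of $Q$. For large $N$ we have $i\lambda_N\in Q$, and hence $\langle\nabla\phi(z_k),A-w\rangle\ge0$. As $M+t_k>0$, the apex is strictly worse than $(w,0)$.

\emph{Steps $k\ge N$.} Let $X_k=z_k/\lambda_k$, and let $V_k$ and $\zeta_k$ be the planar parts of $\bar s_{k-1}$ and $s_k$. Then
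\[
X_N=i,\qquad V_N=w+\frac{\omega_{N-1}}{\pi_N}(i\lambda_N-w)=w+o(1).
\]
For large $N$ this state is good, with $(\rho,a,b)=(1,0,1)$.

Suppose that $|X_k|\le5$ and $|V_k|\le2$. The linear objective at the apex is at least $(\phi(w)-O(\lambda_N))/\pi_N>0$, while its minimum on the base is nonpositive. So $\mS(x_k)\subseteq Q\times\{0\}$, and by Lemma \ref{lem:oracle} the atom $\zeta_k$ meets the conditions of Lemma \ref{lem:trap}. Moreover,
\[
X_{k+1}=\frac{\lambda_k}{\lambda_{k+1}}\big((1-\gamma_k)X_k+\beta_kV_{k+1}\big)=X_k+\beta_kV_k+O(\gamma_k+\beta_k^2).
\]
The implied constants here do not depend on $N$, and $\gamma_k+\beta_k^2=o(\beta_k)$. So Lemma \ref{lem:trap} applies once $N$ is large. Its proof shows that the bounds on $X_k$ and $V_k$ persist, so the manifold is identified from $k=1$ on. Finally $|z_k|=\Omega(\lambda_k)$, and $f(x_k)\ge\phi(z_k)=\Omega(\lambda_k^2)$.
\end{proof}

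\begin{proof}[Proof of Theorem \ref{th:counter}(ii)]
We add a coordinate $u$ that records the size of the oscillation and enters the objective to first order. Let $\alpha=1-(1-p)/r\in(0,1)$ and $\psi(u)=1-\eta+\eta u^\alpha$. With the data of part (i), take
\[
\mD=\conv\big(\{(\psi(u)z,0,u):z\in Q,\ 0\le u\le1\}\cup\{(A,1,1)\}\big),
\]
the objective $f(z,t)+\epsilon(u+u^2/2)$, and $x_0=(w,0,1)$. Again $x^*=0$.

Let $\sigma_k=-\min_{z\in Q}\langle\nabla\phi(z_k),z\rangle$. Apart from the apex, the LMO minimizes $-\psi(u)\sigma_k+\epsilon(1+u_k)u$ over $0\le u\le1$, and so selects
\begin{equation}\label{eq:u}
u=\min\Big\{1,\ \Big(\frac{\alpha\eta\sigma_k}{\epsilon(1+u_k)}\Big)^{1/(1-\alpha)}\Big\}.
\end{equation}
In part (i), $\sigma_0,\dots,\sigma_{N-1}$ are positive. Choose $\epsilon>0$ with $2\epsilon\le\alpha\eta\sigma_k$ for each of them. Then the first $N$ atoms are those of part (i), with $u=1$ appended.

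For $k\ge N$ the apex is excluded as before. The planar part of the atom is a minimizer over $Q$ multiplied by a factor in $[1-\eta,1]$, which Lemma \ref{lem:trap} allows. Hence $|z_k|=\Omega(\lambda_k)$. Since $\phi$ is strongly convex and $0$ is interior to $Q$, also $\sigma_k=\Omega(\lambda_k)$.

By \eqref{eq:u}, there is $\kappa'>0$ such that every atom $s_j$ has last coordinate at least $\kappa'\lambda_j^{1/(1-\alpha)}=\kappa'\gamma_j^{\,r}$. The point $x_k$ is a convex combination of $s_0,\dots,s_{k-1}$, so $u_k\ge\kappa'\gamma_k^{\,r}$. The objective at $x_k$ is therefore at least $\epsilon u_k=\Omega(k^{-r})$.
\end{proof}

\end{document}
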